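# A Gaussian comparison theorem for heteroscedastic density deconvolution with arbitrary error distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the estimation of a density from $n$ independent observations, each contaminated by an error with its own known, but otherwise arbitrary, distribution. For densities lying between two positive multiples of a reference density, we prove that the quadratic risk functions attainable from the sample are those of a white noise model with the same Fisher information, up to constant factors on the information and on the risk. The factors depend neither on $n$ nor on the errors, and no smoothness is needed. It follows that the two models have minimax mean integrated squared errors of the same order over every Besov ball of uniformly bounded densities on an interval. For convex compact classes of positive continuous densities on an interval, local Gaussian risks give the exact asymptotic constant whenever the minimax risk tends to zero.

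**Keywords** Density deconvolution · Heteroscedasticity · Fisher information · Gaussian white noise · Minimax risk · Comparison of experiments.

**Mathematics Subject Classification** 62G07, 62G20, 62B15.

## 1 Motivations

We observe

$$Y_v=X_v+\epsilon_v,\qquad v\in\{1,\ldots,n\},\tag{1}$$

where $X_1,\ldots,X_n,\epsilon_1,\ldots,\epsilon_n$ are independent. The $X_v$ have a common unknown density $f$, and $\epsilon_v$ has a known distribution $G_v$. The basic question is how much such a collection of measurements of unequal quality is worth for the estimation of $f$.

When $G_1=\cdots=G_n$ has a regularly decaying Fourier transform, optimal rates go back to Carroll and Hall (1988) and Fan (1991), and wavelet methods to Pensky and Vidakovic (1999) and Fan and Koo (2002). Transforms with zeros are treated, under structural conditions, by Hall and Meister (2007), Belomestny and Goldenshluger (2021) and Goldenshluger and Kim (2021). For unequal errors, Delaigle and Meister (2008) find the optimal rates over Sobolev classes, provided that the errors do not spread out and their transforms have comparable monotone upper and lower envelopes. Our starting point is Chesneau (preprint), who considers Besov balls and ordinary smooth errors of order $\delta$ with scales $\sigma_v$. He bounds the mean integrated squared error (MISE) of a thresholding estimator in terms of the effective sample size $\sum_v(1+\sigma_v^2)^{-\delta}$.

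Here we impose no condition on $G_1,\ldots,G_n$, and we replace the effective sample size by the Fisher information operator $I$ of the sample. For densities between two positive multiples of a reference density, we show that estimators can be transferred in both directions between (1) and the Gaussian linear model with information $I$. The whole quadratic risk function is preserved, up to constant factors on the information and on the risk. These factors tend to one when the two multiples do. Minimax rates, adaptive rates and the estimation of bounded nonlinear functionals are thereby reduced to Gaussian problems, for which an extensive theory exists; see e.g. Donoho (1995) and Juditsky and Nemirovski (2018, 2020).

The closest result of this kind is the asymptotic equivalence theorem of Nussbaum (1996) for observations without error. It covers all bounded losses and requires a Hölder index larger than $1/2$, a restriction that cannot be removed (Brown and Zhang 1998). Our comparison is limited to quadratic losses, but it holds for every $n$, for all errors and without smoothness. For Gaussian errors, a local analysis of deconvolution through the Fisher information is given by Wager (2015).

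The proof starts from the classical fact that Poisson and Gaussian processes share the same Fock space structure (see Last and Penrose 2011). A related use of orthogonal polynomials to compare noise models in testing appears in Kunisky (2021). This would suffice if each $G_v$ were used a Poisson number of times. The difficulty specific to (1) is that each $G_v$ is used only once. We overcome it by a recursion in which unused observations stand in for the missing replicates, together with a matrix inequality that is free of the dimension.

Section 2 contains the assumptions. Section 3 defines the Gaussian model and the Besov balls, and Section 4 the order used to compare experiments. The results are stated in Section 5 and proved in Section 6.

## 2 Assumptions

The $G_v$ are arbitrary Borel probability measures on $\mathbb R$ and may depend on $n$. We write $(h\star G_v)(y)=\int h(y-z)G_v(dz)$, so that $Y_v$ has density $f\star G_v$. The experiment (1) is denoted by $\mathcal E$.

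We fix a reference density $f_0$ on $\mathbb R$ and set, for $0\le m\le 1\le M$,

$$\mathcal D(m,M)=\{f \text{ density}:\ mf_0\le f\le Mf_0\}.$$

If $f_0$ is uniform on an interval, $f\in\mathcal D(0,M)$ is the boundedness and support assumption of Chesneau (preprint).

A *target* on a class $\mathcal F$ of densities is a bounded map $\vartheta$ from $\mathcal F$ to a separable Hilbert space. Given a target, a function $\varphi:\mathcal F\to[0,\infty)$ is *attainable* in an experiment if some estimator in that experiment satisfies

$$\mathbb E_f\|\widehat\vartheta-\vartheta(f)\|^2\le\varphi(f)\qquad\text{for all } f\in\mathcal F.$$

For $\alpha\in[1,2]$, the minimax risk in (1) is

$$\mathcal R_\alpha(\mathcal F)=\inf_{\widehat f}\sup_{f\in\mathcal F}\mathbb E_f\int|\widehat f(x)-f(x)|^\alpha dx .$$

Thus $\mathcal R_2$ is the minimax MISE.

**Example.** Let $\epsilon_v=\sigma_v\varepsilon_v$ with $\sigma_v\ge0$, where the $\varepsilon_v$ all have one of the two densities

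$$g(x)=\tfrac12e^{-|x|}\quad(\text{case }\gamma=1),\qquad g(x)=xe^{-x}\mathbb 1_{\{x>0\}}\quad(\text{case }\gamma=2).\tag{2}$$

In both cases, the Fourier transform of $G_v$ has modulus $(1+\sigma_v^2x^2)^{-1}$.

## 3 Gaussian model and Besov balls

Let $\mathbb H=\mathbb L^2(f_0\,dx)$, with inner product $\langle\cdot,\cdot\rangle$. We identify $f$ with $u=f/f_0\in\mathbb H$. Set

$$q_v=f_0\star G_v,\qquad T_vh=\frac{(hf_0)\star G_v}{q_v}.$$

Since $T_vh(Y_v)=\mathbb E_{f_0}(h(X_v)\mid Y_v)$, the map $T_v$ is a contraction from $\mathbb H$ to $\mathbb L^2(q_v\,dy)$. Moreover $m\le T_vu\le M$ when $f\in\mathcal D(m,M)$. The Fisher information operators at $f_0$ (see van der Vaart 1991) are $I_v=T_v^*T_v$ and $I=\sum_vI_v$. They satisfy

$$0\le I_v\le \mathrm{Id},\qquad \langle h,Ih\rangle=\sum_{v=1}^n\int\frac{((hf_0)\star G_v)^2(y)}{q_v(y)}dy,\tag{3}$$

where inequalities between operators refer to quadratic forms.

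For a bounded operator $J\ge0$ on $\mathbb H$, let $\mathcal G(J)$ be the observation of $J^{1/2}u$ in standard Gaussian white noise. We use the following standard facts:

- observing $Au$ in white noise is equivalent to $\mathcal G(A^*A)$;
- the independent product $\mathcal G(J)\otimes\mathcal G(J')$ is equivalent to $\mathcal G(J+J')$;
- on a class $\mathcal F$, only the values of $\langle h,Jh\rangle$ on the span of the differences of parameters matter.

In particular, $\mathcal G(I)$ is equivalent to the observation of

$$dZ_v(y)=(f\star G_v)(y)\,dy+\sqrt{q_v(y)}\,dB_v(y),\qquad v\in\{1,\ldots,n\},$$

with independent Brownian motions $B_v$. We denote by $\mathcal R^*_\alpha(\mathcal F,J)$ the analogue of $\mathcal R_\alpha(\mathcal F)$ in $\mathcal G(J)$.

Suppose that $\mathcal F$ is star-shaped about a density $f_1$, that is, $\mathcal F_a=f_1+a(\mathcal F-f_1)\subseteq\mathcal F$ for all $a\in(0,1]$. A change of scale gives, for $a,c\in(0,1]$,

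$$\mathcal R_\alpha^*(\mathcal F_a,J)=a^\alpha\mathcal R^*_\alpha(\mathcal F,a^2J),\qquad\text{hence}\qquad \mathcal R^*_\alpha(\mathcal F,cJ)\le c^{-1}\mathcal R^*_\alpha(\mathcal F,J).\tag{4}$$

Let $s>0$. On $[0,1]$ we use the wavelets of Cohen, Daubechies and Vial (1993), with regularity and number of vanishing moments larger than $\max(s,2)$. After a change of basis in the coarsest space, they give an orthonormal basis $\{1\}\cup\{\psi_{j,k};\ j\ge0,\ 1\le k\le2^j\}$. For $p,r\in[1,\infty]$, set

$$\|\beta\|_{s,p,r}=\Big\|\Big(2^{j(s+1/2-1/p)}\|\beta_{j,\cdot}\|_{\ell^p}\Big)_{j\ge0}\Big\|_{\ell^r}.$$

For $L>0$ and $M>1$, $B^s_{p,r}(L,M)$ is the set of densities $f=1+\sum\beta_{j,k}\psi_{j,k}$ on $[0,1]$ with $f\le M$ and $\|\beta\|_{s,p,r}\le L$. With these classes, $f_0=\mathbb 1_{[0,1]}$ unless otherwise stated.

## 4 Comparison of experiments

Consider an experiment $\mathcal A$, a finitely supported prior on $\mathcal D(m,M)$ and a real function $\vartheta$. Let $\operatorname{mmse}(\mathcal A)$ be the Bayes risk for estimating $\vartheta(f)$ under squared error. We write $\mathcal A\succeq\mathcal B$ if

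$$\operatorname{mmse}(\mathcal A)\le\operatorname{mmse}(\mathcal B)\quad\text{for all such priors and all }\vartheta.$$

This is a form of the "less noisy" order of Körner and Marton (1977); see Makur and Polyanskiy (2018). It is transitive and has three further properties.

(P1) If $\mathcal B$ can be simulated from $\mathcal A$ without knowing $f$, then $\mathcal A\succeq\mathcal B$. In particular, $\mathcal G(J')\succeq\mathcal G(J)$ when $J'\ge J$.

(P2) If $\mathcal A\succeq\mathcal B$, then $\mathcal A\otimes\mathcal C\succeq\mathcal B\otimes\mathcal C$. To see this, apply the definition to the posterior given the outcome of $\mathcal C$.

(P3) Let $\operatorname{Mix}_\tau\mathcal A_\tau$ be the experiment in which one observes a variable $\tau$, whose law is free of $f$, and then performs $\mathcal A_\tau$. If $\mathcal A_\tau\succeq\mathcal B_\tau$ for every $\tau$, then $\operatorname{Mix}_\tau\mathcal A_\tau\succeq\operatorname{Mix}_\tau\mathcal B_\tau$.

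For $V\subseteq\{1,\ldots,n\}$, $\mathcal E(V)$ is the observation of $(Y_v)_{v\in V}$. For $b\in[0,\infty)^n$, $\mathcal P(b)$ is the observation, independently for each $v$, of a Poisson$(b_v)$ number of independent copies of $Y_v$. We set $I(b)=\sum_vb_vI_v$.

## 5 Results

**Theorem 1** *There is an absolute constant $C_0$ with the following property. Consider (1) with any $n$ and any $G_1,\ldots,G_n$. Let $0<m\le1\le M$, let $\mathcal F$ be any subset of $\mathcal D(m,M)$, and fix a target on $\mathcal F$.*

*(a) If $\varphi$ is attainable in $\mathcal E$, then it is attainable in $\mathcal G(I/m)$.*

*(b) Let $t\in(0,1)$ be such that*

$$\eta=C_0\,\frac{M-m}{1-t}\sqrt{\frac tm}<1 .$$

*If $\varphi$ is attainable in $\mathcal G(tmM^{-2}I)$, then $\varphi/(1-\eta)$ is attainable in $\mathcal E$.*

For fixed $m$ and $M$, a small $t$ gives $\eta\le1/2$. For $m=1-\delta$, $M=1+\delta$ and $t=1-\sqrt\delta$, all the factors in the theorem are $1+O(\sqrt\delta)$ as $\delta\to0$.

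Since $\varphi$ may vary with $f$, the theorem transfers adaptive estimators: take for $\mathcal F$ a union of Besov balls intersected with $\mathcal D(m,M)$. With an indicator function as target, it transfers tests between composite hypotheses.

For minimax rates, the lower bound on $f$ can be dropped.

**Theorem 2** *Consider (1) with any $n$ and any $G_1,\ldots,G_n$. Let $f_0$ be bounded, let $\mathcal F\subseteq\mathcal D(0,M)$ be star-shaped about $f_0$, and let $\alpha\in[1,2]$. Then, with an absolute constant $C$,*

$$\tfrac1{16}\,\mathcal R^*_\alpha(\mathcal F,I)\le\mathcal R_\alpha(\mathcal F)\le CM^2\,\mathcal R^*_\alpha(\mathcal F,I).$$

This applies to $B^s_{p,r}(L,M)$ for all $s>0$ and $p,r\in[1,\infty]$. It also applies to uniformly bounded densities on $[0,1]$ that are monotone, convex, or of variation at most a given constant. Over any such class, two arrays of errors with comparable Fisher operators have comparable minimax risks.

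To obtain exact constants, we let the reference density vary. Write $I[f_0]$ for the operator (3), and set $\mathcal F(f_0,\delta)=\{f\in\mathcal F;\ |f-f_0|\le\delta f_0\}$.

**Theorem 3** *Let $\mathcal F$ be a convex set of strictly positive densities on $[0,1]$, compact in $C([0,1])$ and not reduced to a point. Consider any triangular array of error distributions for which the minimax MISE $R_n=\mathcal R_2(\mathcal F)$ tends to zero. Set*

$$R_n^*(\delta)=\sup_{f_0\in\mathcal F}\mathcal R_2^*\big(\mathcal F(f_0,\delta),I[f_0]\big).$$

*There are absolute constants $C$ and $\delta_0>0$ such that, for $0<\delta\le\delta_0$,*

$$1-\delta\le\liminf_{n\to\infty}\frac{R_n}{R_n^*(\delta)}\le\limsup_{n\to\infty}\frac{R_n}{R^*_n(\delta)}\le1+C\sqrt\delta .$$

*In particular, $R_n=(1+o(1))R_n^*(\delta_n)$ for some sequence $\delta_n\to0$.*

The assumption on $\mathcal F$ holds for $B^s_{p,r}(L,M)\cap\{f\ge m\}$ when $s>1/p$ and $0<m<1$.

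Our last result illustrates how $I$ is evaluated.

**Theorem 4** *Consider the errors (2), with arbitrary $\sigma_v\ge0$, and set*

$$W_j=\sum_{v=1}^n\frac{(1+\sigma_v)^\gamma}{(1+2^j\sigma_v)^4}.$$

*Let $p,r\in[1,\infty]$ and $s>1/p$. Up to factors independent of $n$ and of the $\sigma_v$, $\mathcal R_2(B^s_{p,r}(L,M))$ equals the minimax squared $\ell^2$ risk over $\{\|\beta\|_{s,p,r}\le1\}$ in the sequence model*

$$y_{j,k}=\beta_{j,k}+W_j^{-1/2}\xi_{j,k},\qquad \xi_{j,k}\ \text{i.i.d. } \mathcal N(0,1).$$

Suppose that all $\sigma_v\ge1$. Then $W_j$ is of order $N2^{-4j}$, where

$$N=\sum_v\sigma_v^{-3}\ \text{ for Laplace errors},\qquad N=\sum_v\sigma_v^{-2}\ \text{ for gamma errors}.$$

For $p\ge2$ and $N\ge1$, the sequence model has the classical rate $N^{-2s/(2s+5)}$. Hence the moduli of the Fourier transforms of the errors do not determine the rate.

This also shows that the lower bound in (Chesneau preprint, Theorem 2), which involves $\sum_v\sigma_v^{-4}$ for Laplace errors, can fail for unbounded scales. For $\sigma_v=v^{1/4}$ it is logarithmic in $n$, whereas the risk is of order $n^{-s/(4s+10)}$. The reason is that inequality (19) of that paper is not uniform in $v$. Its upper bound is unaffected.

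The estimators in Theorems 1–3 come from existence arguments, and we make no claim about their computational cost. We do not treat $\mathbb L^\alpha$ losses with $\alpha>2$.

## 6 Proofs

**Proof of Theorem 1.** We need four lemmas.

**Lemma 1** *On $\mathcal D(m,M)$ with $m>0$, we have $\mathcal G(I/m)\succeq\mathcal E$ and, for every $b\in[0,\infty)^n$,*

$$\mathcal G(I(b)/m)\succeq\mathcal P(b)\succeq\mathcal G(I(b)/M).$$

*Proof.* By (P2), the first claim follows from $\mathcal G(I_v/m)\succeq\mathcal E(\{v\})$. In $\mathcal G(I_v/m)$ we observe $Z(a)=\int a\,(T_vu)\,q_v+\sqrt m\,\xi(a)$, where $\xi$ is white noise on $\mathbb L^2(q_v\,dy)$. Let $\phi$ be bounded and $\bar\phi=\int\phi q_v$. The statistic $\bar\phi+Z(\phi-\bar\phi)$ has mean $\mathbb E_f\phi(Y_v)$, and its variance is

$$m\min_x\int(\phi-x)^2q_v\le\min_x\int(\phi-x)^2(T_vu)\,q_v=\operatorname{Var}_f\phi(Y_v).$$

Taking for $\phi$ the posterior mean proves the claim.

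For the second claim, let $\mu$ be the measure on $\{1,\ldots,n\}\times\mathbb R$ with density $b_vq_v(y)$, and let $w(v,y)=T_vu(y)\in[m,M]$. In $\mathcal P(b)$ we observe a Poisson process $\Pi$ with intensity $w\,d\mu$. In $\mathcal G(I(b)/c)$ we observe $Z(a)=\int aw\,d\mu+\sqrt c\,\xi(a)$, where $\xi$ is now white noise on $\mathbb L^2(\mu)$. For bounded $a$, define the statistics

$$F_a=\prod_{z\in\Pi}(1+a(z)),\qquad H_a=\exp\Big(Z(a)-\frac c2\int a^2d\mu\Big).$$

They satisfy

$$\mathbb E_fF_aF_{a'}=e^{\int(a+a')w\,d\mu}\,e^{\int aa'w\,d\mu},\qquad \mathbb E_fH_aH_{a'}=e^{\int(a+a')w\,d\mu}\,e^{c\int aa'd\mu}.$$

Take bounded functions $a_0=0,a_1,\ldots,a_k$, and set $K_{il}=\int a_ia_lw\,d\mu$ and $K'_{il}=c\int a_ia_l\,d\mu$. If $c=M$, then $K$ and $K'-K$ are positive semidefinite. By the Schur product theorem, so is the matrix with entries

$$e^{K'_{il}}-e^{K_{il}}=e^{K_{il}}\big(e^{K'_{il}-K_{il}}-1\big).$$

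Since $F_0=H_0=1$, it follows that, for every $f$ and all real numbers $x_i$,

$$\mathbb E_f\Big(\sum_ix_iF_{a_i}-\vartheta(f)\Big)^2\le\mathbb E_f\Big(\sum_ix_iH_{a_i}-\vartheta(f)\Big)^2.\tag{5}$$

If $c=m$, the roles of $K$ and $K'$ are exchanged and (5) is reversed.

Fix a finitely supported prior, and let $Q$ be the marginal law of $Z$. If $\Phi\in\mathbb L^2(Q)$ is orthogonal to all the $H_a$, then every finite-dimensional marginal of the signed measure $\Phi\,dQ$ has a vanishing Laplace transform, so $\Phi=0$. Thus the $H_a$ span a dense subspace. The same argument applies to the $F_a$, which include all the variables $\exp(-\sum_it_i\Pi(A_i))$ with $t_i\ge0$. We conclude by integrating (5), or its reverse, against the prior and taking the infimum. □

Matrix concentration bounds such as those of Tropp (2012) involve the dimension. The next lemma avoids this by allowing a remainder of which only the mean is controlled.

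**Lemma 2** *Let $A_v$ be finitely many operators on $\mathbb H$ with $0\le A_v\le\mathrm{Id}$, and let $A=\sum_vA_v$. Let $\zeta_v$ be independent centred variables with $|\zeta_v|\le1$, and let $\kappa\in(0,1]$. There is an operator $D\ge0$, which is a measurable function of $(\zeta_v)$, such that*

$$\sum_v\zeta_vA_v\le\kappa A+D,\qquad \mathbb ED\le\frac{2049}{\kappa}\,\mathrm{Id}.$$

*Proof.* Set $\lambda=\kappa^{-2}$, $J=A+\lambda\,\mathrm{Id}$ and $N_j=2^j\lambda$ for $j\ge0$. Let $P_j$ be the spectral projection of $J$ on $[N_j,2N_j)$. Only finitely many $P_j$ are nonzero. Set

$$Q_j=\sum_{l\ge j}P_l,\qquad S=J^{-1/2}\Big(\sum_v\zeta_vA_v\Big)J^{-1/2},\qquad S_j=Q_jSQ_j.$$

For $x\in\mathbb H$, the symmetry of $S$ gives

$$\langle x,Sx\rangle=\sum_j\langle(Q_j+Q_{j+1})x,S_jP_jx\rangle\le2\|x\|\sum_j\|S_jP_jx\|.$$

Let $\kappa_j=2^{-j/3}\kappa/8$, so that $\frac32\sum_j\kappa_j\le\kappa$. We have $\|S_jP_jx\|^2\le\|x\|\,\|S_j^2P_jx\|$. The Young inequality therefore yields

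$$2\|x\|\,\|S_jP_jx\|\le\tfrac32\kappa_j\|x\|^2+\tfrac12\kappa_j^{-3}\|S_j^2P_jx\|^2 .$$

Hence the first assertion holds with

$$D=\kappa\lambda\,\mathrm{Id}+\frac12\sum_j\kappa_j^{-3}J^{1/2}P_jS_j^4P_jJ^{1/2}.$$

To bound $\mathbb ED$, fix $j$ and write $S_j=\sum_v\zeta_vU_v$ with $U_v=Q_jJ^{-1/2}A_vJ^{-1/2}Q_j$. We have $0\le U_v\le N_j^{-1}\mathrm{Id}$ and $\sum_vU_v\le\mathrm{Id}$, so $\sum_vU_v^2\le N_j^{-1}\mathrm{Id}$. With $C_v=(\mathbb E\zeta_v^2)^{1/2}U_v$, independence gives

$$\mathbb ES_j^4=\Big(\sum_vC_v^2\Big)^2+\sum_{v,v'}C_vC_{v'}^2C_v+\sum_{v,v'}C_vC_{v'}C_vC_{v'}+\sum_v\big(\mathbb E\zeta_v^4-3(\mathbb E\zeta_v^2)^2\big)U_v^4 .$$

The first, second and fourth terms are each at most $N_j^{-2}\mathrm{Id}$. The third is at most the second, because

$$\sum_{v,v'}\langle C_{v'}C_vx,C_vC_{v'}x\rangle\le\sum_{v,v'}\|C_{v'}C_vx\|^2 .$$

Thus $\mathbb ES_j^4\le4N_j^{-2}\mathrm{Id}$. Since $JP_j\le2N_jP_j$, we obtain

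$$\mathbb ED\le\frac1\kappa\,\mathrm{Id}+\sum_j\frac{4}{\kappa_j^3N_j}P_j=\frac{2049}\kappa\,\mathrm{Id}.\qquad\square$$

The third lemma is the known bound of the $\chi^2$ contraction coefficient by the Dobrushin coefficient (Cohen, Iwasa et al. 1993). We include its short proof.

**Lemma 3** *Suppose that any two laws of an experiment $\mathcal S$ are at total variation distance at most $\eta$. Then $\operatorname{mmse}(\mathcal A\otimes\mathcal S)\ge(1-\eta)\operatorname{mmse}(\mathcal A)$ for every experiment $\mathcal A$.*

*Proof.* By conditioning on the outcome of $\mathcal A$, we may assume that $\mathcal A$ is trivial. Let $\pi$ be the prior and $O$ the outcome of $\mathcal S$. The operator $K\vartheta(f)=\mathbb E_f(\mathbb E(\vartheta\mid O))$ is self-adjoint and nonnegative on $\mathbb L^2(\pi)$, and it fixes constants. The oscillation of $K\vartheta$ is at most $\eta$ times that of $\vartheta$, so the eigenvalues of $K$ on centred functions are at most $\eta$. Therefore $\operatorname{Var}\mathbb E(\vartheta\mid O)\le\eta\operatorname{Var}\vartheta$. □

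**Lemma 4** *Consider $\mathcal E$ or $\mathcal G(J)$ on $\mathcal F\subseteq\mathcal D(0,M)$, and a target. If the Bayes risk is at most $\int\varphi\,d\pi$ for every finitely supported prior $\pi$ on $\mathcal F$, then $\varphi$ is attainable.*

*Proof.* All the laws are dominated by $\mathbb P_{f_0}$. The estimators with values in the closed ball of radius $\sup\|\vartheta\|$ form a convex, weakly compact subset of the vector-valued space $\mathbb L^2(\mathbb P_{f_0})$. This set contains the posterior means. On it, the risk at each $f$ is convex and norm-continuous, hence weakly lower semicontinuous.

For a finite subset of $\mathcal F$, the minimax theorem (Sion 1958) provides an estimator whose risk is at most $\varphi$ on that subset. The finite intersection property provides one for all of $\mathcal F$. □

The Bayes risk of a target is the sum of the Bayes risks of its coordinates. By Lemma 4, it is therefore enough to compare the values of mmse.

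*On (a).* This is the first claim of Lemma 1.

*On (b).* Set

$$\theta=M/m,\qquad a_0=t/\theta,\qquad\rho=1-(1-t)/4 .$$

By Lemma 1, $\mathcal P(a_0\mathbb 1)\succeq\mathcal G(tmM^{-2}I)$, where $\mathbb 1=(1,\ldots,1)$. We will construct an experiment $\mathcal S$ satisfying the assumption of Lemma 3 and such that

$$\mathcal E\otimes\mathcal S\succeq\mathcal P(a_0\mathbb 1).\tag{6}$$

Part (b) then follows from Lemma 3. Below, $C$ denotes absolute constants.

*Step 1: supplying the first replicates.* Fix $V\subseteq\{1,\ldots,n\}$ and $a\in(0,a_0]$. Let $(\tau_v)_{v\in V}$ be independent standard exponential variables, and set

$$V'=\{v\in V;\ \tau_v>a\},\qquad b_v=(a-\tau_v)_+\ \text{ for }v\in V,\qquad b_v=0\ \text{ for }v\notin V.$$

View $\tau_v$ as the first arrival of a Poisson process of unit rate. Given $\tau_v$, the number of arrivals in $[0,a]$ is $\mathbb 1_{\{\tau_v\le a\}}$ plus a Poisson$(b_v)$ variable. By (P1),

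$$\operatorname{Mix}_\tau\big[\mathcal E(V\setminus V')\otimes\mathcal P(b)\big]\succeq\mathcal P(a\mathbb 1_V).\tag{7}$$

*Step 2: moving the other replicates to the unused indices $V'$.* For $v\in V$, let $z_v=\theta b_v-\rho a\mathbb 1_{\{\tau_v>a\}}$. We have $\mathbb Eb_v=a-1+e^{-a}\le a^2/2$ and

$$ae^{-a}-\mathbb Eb_v=(1-a)(1-e^{-a})\ge a(1-a)/2.$$

Since $\theta a\le t$, it follows that

$$-\frac{\mathbb Ez_v}{a}\ge\frac{1-a}2-(1-\rho)-\frac{(\theta-1)a}2=\frac{1-\theta a}{2}-\frac{1-t}4\ge\frac{1-t}4 .$$

Moreover $|z_v-\mathbb Ez_v|\le2\theta a$. Apply Lemma 2 to $(I_v)_{v\in V}$, with $\zeta_v=(z_v-\mathbb Ez_v)/(2\theta a)$ and $\kappa=(1-t)/(8\theta)$. The negative mean of $z_v$ absorbs the term $\kappa A$, and we get $\sum_{v\in V}z_vI_v\le2\theta aD$. After division by $M$, and with $D'=2aD/m$, this reads

$$\frac{I(b)}m\le\frac{I(\rho a\mathbb 1_{V'})}M+D',\qquad \mathbb ED'\le\frac{C\theta a}{m(1-t)}\,\mathrm{Id}.\tag{8}$$

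For each value of $\tau$, the two Poisson inequalities of Lemma 1, together with (P1) and (P2), give

$$\mathcal P(\rho a\mathbb 1_{V'})\otimes\mathcal G(D')\succeq\mathcal G\big(I(\rho a\mathbb 1_{V'})/M+D'\big)\succeq\mathcal G(I(b)/m)\succeq\mathcal P(b).$$

Combining this with (7), (P2) and (P3), we obtain

$$\operatorname{Mix}_\tau\big[\mathcal E(V\setminus V')\otimes\mathcal P(\rho a\mathbb 1_{V'})\otimes\mathcal G(D')\big]\succeq\mathcal P(a\mathbb 1_V).\tag{9}$$

*Step 3: iteration.* Let $a_l=\rho^la_0$, and choose $k$ such that $na_k\le t$. Starting from $V_0=\{1,\ldots,n\}$, apply (9) $k$ times. Each application uses new exponential variables and is made conditionally on the previous ones. This produces random sets $V_0\supseteq\cdots\supseteq V_k$ and operators $D'_0,\ldots,D'_{k-1}$.

The sets $V_l\setminus V_{l+1}$ are disjoint, so the product of the experiments $\mathcal E(V_l\setminus V_{l+1})$ can be simulated from $\mathcal E$. For the remaining Poisson factor, Lemma 1 and (3) give $\mathcal G((t/m)\mathrm{Id})\succeq\mathcal P(a_k\mathbb 1_{V_k})$. Hence (6) holds with

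$$\mathcal S=\operatorname{Mix}_\tau\mathcal G(\Delta),\qquad\Delta=\frac tm\,\mathrm{Id}+\sum_{l<k}D_l',$$

where $\tau$ now collects all the exponential variables. By (8) and $\sum_l\theta a_l\le4t/(1-t)$,

$$\mathbb E\Delta\le\frac{Ct}{m(1-t)^2}\,\mathrm{Id}.$$

For $f,f'\in\mathcal D(m,M)$, the function $h=(f-f')/f_0$ satisfies $\|h\|\le M-m$. The total variation distance between the corresponding laws of $\mathcal S$ is at most

$$\mathbb E\langle h,\Delta h\rangle^{1/2}\le\langle h,(\mathbb E\Delta)h\rangle^{1/2}\le C_0\frac{M-m}{1-t}\sqrt{\frac tm}=\eta .$$

This proves Theorem 1. □

**Proof of Theorem 2.** Following Schoenberg (1938), set

$$\vartheta(f)(x,y)=c_\alpha|y|^{-(1+\alpha)/2}\big(e^{iyf(x)}-1\big).$$

For a suitable constant $c_\alpha$, this map takes values in $\mathbb L^2(\mathbb R^2)$ and satisfies $\|\vartheta(f)-\vartheta(f')\|^2=\int|f-f'|^\alpha$. It is bounded on $\mathcal F$.

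An estimator of $f$ gives an estimator of $\vartheta(f)$ with the same loss. Conversely, an estimator of $\vartheta(f)$ can be replaced by an almost nearest point in a countable dense subset of the image of the class. This multiplies the loss by at most $4$, up to an arbitrarily small additive term. Hence Theorem 1 applies to the minimax risks $\mathcal R_\alpha$ and $\mathcal R_\alpha^*$ with an extra factor $4$.

Let $\mathcal F_a=f_0+a(\mathcal F-f_0)$. Since $\mathcal F_{1/2}\subseteq\mathcal F\cap\mathcal D(1/2,M)$, Theorem 1(a) and (4) give

$$\mathcal R_\alpha(\mathcal F)\ge\tfrac14\mathcal R_\alpha^*(\mathcal F_{1/2},2I)=2^{-2-\alpha}\mathcal R_\alpha^*(\mathcal F,I/2)\ge\tfrac1{16}\mathcal R^*_\alpha(\mathcal F,I).$$

For the upper bound, let $a=1/(2M)$, so that $\mathcal F_a\subseteq\mathcal F\cap\mathcal D(1/2,3/2)$. Keep each $Y_v$ with probability $a$, and otherwise replace it by a draw from $q_v$. The result is a sample from (1) with density $f_0+a(f-f_0)$. The loss is convex, so the auxiliary randomness can be averaged out of any estimator. Therefore $\mathcal R_\alpha(\mathcal F)\le a^{-\alpha}\mathcal R_\alpha(\mathcal F_a)$.

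Apply Theorem 1(b) with an absolute $t$ for which $\eta\le1/2$. With (4), we get, for an absolute $c\in(0,1)$,

$$\mathcal R_\alpha(\mathcal F_a)\le8\,\mathcal R^*_\alpha(\mathcal F_a,cI)\le(8/c)\,\mathcal R^*_\alpha(\mathcal F,I).$$

This proves Theorem 2. □

**Proof of Theorem 3.** The sets $\mathcal F(f_0,\delta)$ are convex. Apply Theorem 1 to them with $m=1-\delta$, $M=1+\delta$ and $t=1-\sqrt\delta$. For $\delta$ small enough, (4) gives

$$1-\delta\le\frac{\mathcal R_2(\mathcal F(f_0,\delta))}{\mathcal R_2^*(\mathcal F(f_0,\delta),I[f_0])}\le1+C\sqrt\delta .\tag{10}$$

The lower bound follows. For the upper bound, we combine local estimators by means of a pilot estimator.

*The pilot estimator.* Fix $\nu>0$. We claim that there is an estimator $\widetilde f$ with values in $\mathcal F$ such that

$$\sup_{f\in\mathcal F}\mathbb P_f(\|\widetilde f-f\|_2>2\nu)=O(R_n^2).\tag{11}$$

Take the uniform reference density, so that $\mathcal F\subseteq\mathcal D(m,M)$ for some fixed $m>0$ and $M$. Choose $t$ with $\eta\le1/2$, and set $c=tmM^{-2}$. Theorem 1(a) and (4) give $\mathcal R_2^*(\mathcal F,cI/3)=O(R_n)$. So $\mathcal G(cI)$ provides three independent estimators, each with maximal MISE $O(R_n)$.

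Let $(g_l)$ be a finite $\nu$-net of $\mathcal F$ in $\mathbb L^2$. For each $l$, test $\|f-g_l\|_2\le\nu$ against $\|f-g_l\|_2\ge2\nu$, accepting when at least two of the three estimators lie within $3\nu/2$ of $g_l$. By the Markov inequality, both error probabilities are $O(R_n^2)$.

Now apply Theorem 1(b) to the union of the two hypotheses, with the indicator of the first as target. Thresholding the resulting estimator at $1/2$ gives a test in $\mathcal E$ with error probabilities $O(R_n^2)$. Let $\widetilde f$ be the first accepted $g_l$, or $g_1$ if none is accepted. Then (11) holds.

*The final estimator.* By compactness and positivity, there are $f_1,\ldots,f_k\in\mathcal F$ and a continuous partition of unity $(\omega_i)_{i\le k}$ on $\mathcal F$ such that $\omega_i$ vanishes outside $\mathcal F(f_i,\delta/2)$.

The $\mathbb L^2$ and uniform distances are uniformly equivalent on the compact set $\mathcal F$. We can therefore choose $\nu$ such that, for all $f,f'\in\mathcal F$ with $\|f-f'\|_2\le2\nu$ and all $i$,

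$$\omega_i(f')\le\big(\omega_i(f)+\delta/k\big)\mathbb 1_{\{f\in\mathcal F(f_i,\delta)\}}.$$

None of these choices depends on $n$.

By (10), with a slightly larger $C$, there are estimators $\widehat f_i$ whose MISE is at most $(1+C\sqrt\delta)R_n^*(\delta)$ on $\mathcal F(f_i,\delta)$. After projection, they take values in $\mathcal F$. Set $\widehat f=\sum_i\omega_i(\widetilde f)\widehat f_i$. Convexity of the loss, the choice of $\nu$ and (11) give, uniformly in $f\in\mathcal F$,

$$\mathbb E_f\|\widehat f-f\|_2^2\le\sum_{i:\,f\in\mathcal F(f_i,\delta)}\Big(\omega_i(f)+\frac\delta k\Big)\mathbb E_f\|\widehat f_i-f\|_2^2+O(R_n^2).$$

No independence between $\widetilde f$ and the $\widehat f_i$ is used here. Thus

$$R_n\le(1+\delta)(1+C\sqrt\delta)R_n^*(\delta)+O(R_n^2),$$

and $R_n\to0$ gives the upper bound. A diagonal argument yields the sequence $\delta_n$. This proves Theorem 3. □

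**Proof of Theorem 4.** The constants below are independent of $n$ and of the scales. Fix $v$, write $\sigma=\sigma_v$, and, for a finite sum $h=\sum\beta_{j,k}\psi_{j,k}$, set

$$\Sigma=\sum_{j,k}(1+2^j\sigma)^{-4}\beta_{j,k}^2.$$

We prove two inequalities.

(F1) $\langle h,I_vh\rangle\ge c(1+\sigma)^\gamma\Sigma$.

(F2) $\langle h,I_vh\rangle\le C(1+\sigma)^\gamma\Sigma$, if only interior wavelets supported in $[1/2,1]$ occur in $h$.

The case $\sigma=0$ is trivial, so let $\sigma>0$. Since $q_v(y)=\mathbb P(y-1\le\epsilon_v\le y)$, we have

$$q_v\le C(1+\sigma)^{-\gamma}\ \text{ on }[-1,2],\qquad q_v\ge c(1+\sigma)^{-\gamma}\ \text{ on }[1/2,1].\tag{12}$$

We also use the wavelet characterization of the Sobolev space $H^2([0,1])$: for $w=w_0+\sum w_{j,k}\psi_{j,k}$, the squared norm $\|w\|^2_{H^2}$ is of order $w_0^2+\sum2^{4j}w_{j,k}^2$.

*On (F1).* Let $w=\sum(1+2^j\sigma)^{-4}\beta_{j,k}\psi_{j,k}$. Extend it to a function $\bar w$ supported in $[-1,2]$, using an extension operator bounded on both $\mathbb L^2$ and $H^2$. Set

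$$\phi=\bar w-\sigma^2\bar w''\ \text{ if }\gamma=1,\qquad \phi=\bar w-2\sigma\bar w'+\sigma^2\bar w''\ \text{ if }\gamma=2.$$

The Plancherel formula gives $\int\phi\,(h\star G_v)=\int hw=\Sigma$ and

$$\|\phi\|_2^2\le C(\|w\|_2^2+\sigma^4\|w\|_{H^2}^2)\le C\Sigma.$$

By the Cauchy–Schwarz inequality and (12),

$$\Sigma^2\le\langle h,I_vh\rangle\int\phi^2q_v\le C(1+\sigma)^{-\gamma}\,\Sigma\,\langle h,I_vh\rangle .$$

*On (F2).* The levels with $2^j\sigma\le1$ are handled by $I_v\le\mathrm{Id}$. By the triangle inequality, we may therefore assume that only levels with $2^j\sigma>1$ occur.

The vanishing moments give $h=\Psi''$ with $\Psi$ supported in $[1/2,1]$. Choose $w$ with $w''=\Psi$ and $\|w\|_{H^2}\le C\|\Psi\|_2$. Then $\|\Psi\|_2^2=\int hw$, which implies $\|\Psi\|_2^2\le C\sum2^{-4j}\beta_{j,k}^2$.

In the sense of distributions, $g''$ is the sum of a Dirac mass of weight $\pm1$ at zero and a function $\chi$. Here $\chi=g$ if $\gamma=1$, and $\chi(x)=(x-2)e^{-x}\mathbb 1_{\{x>0\}}$ if $\gamma=2$. With $\chi_\sigma=\sigma^{-1}\chi(\cdot/\sigma)$, we thus have

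$$h\star G_v=\sigma^{-2}(\pm\Psi+\Psi\star\chi_\sigma).$$

Moreover,

$$\mathbb 1_{[1/2,1]}\star|\chi_\sigma|\le C(1+\sigma)q_v.$$

This is clear for $\gamma=1$. For $\gamma=2$, it follows from $|\chi(x)|\le(2e/d)\,g(x+d)$ with $d=1/(2+2\sigma)$, since $\sigma d\le1/2$.

The Cauchy–Schwarz inequality now gives $(\Psi\star\chi_\sigma)^2\le C(1+\sigma)\,q_v\,(\Psi^2\star|\chi_\sigma|)$. With (12), we obtain

$$\langle h,I_vh\rangle\le C(1+\sigma)^\gamma\sigma^{-4}\|\Psi\|_2^2\le C(1+\sigma)^\gamma\Sigma .$$

*Conclusion.* By Theorem 2, it suffices to consider $\mathcal G(I)$. Summing (F1) over $v$, and extending by continuity to infinite expansions, gives $\langle h,Ih\rangle\ge c\sum W_j\beta_{j,k}^2$. The upper bound follows by rescaling as in (4).

For the lower bound, choose $j_0$ such that each level $j+j_0$ contains at least $2^j$ interior wavelets supported in $[1/2,1]$. Attach the coefficients $(c_1\beta_{j,k})_k$ to these wavelets, and call $h_\beta$ the resulting function. Since $s>1/p$, we have $\|h_\beta\|_\infty\le Cc_1\|\beta\|_{s,p,r}$. For $c_1$ small enough, $1+h_\beta$ therefore belongs to $B^s_{p,r}(L,M)$ whenever $\|\beta\|_{s,p,r}\le1$.

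By (F2) and $W_{j+j_0}\le W_j$, a further reduction of $c_1$ ensures that $\langle h_\beta,Ih_\beta\rangle\le\sum W_j\beta_{j,k}^2$. This subproblem is then no more informative than the sequence model, and its loss is $c_1^2$ times the squared $\ell^2$ loss. This proves Theorem 4. □

## References

Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.*, 49, 615–649.

Brown, L.D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.*, 26, 279–287.

Carroll, R.J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.*, 83, 1184–1186.

Chesneau, C. (preprint). Wavelet-based density estimation in a heteroscedastic convolution model. Université de Caen.

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.*, 1, 54–81.

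Cohen, J.E., Iwasa, Y., Rautu, G., Ruskai, M.B., Seneta, E. and Zbaganu, G. (1993). Relative entropy under mappings by stochastic matrices. *Linear Algebra Appl.*, 179, 211–235.

Delaigle, A. and Meister, A. (2008). Density estimation with heteroscedastic error. *Bernoulli*, 14, 562–579.

Donoho, D.L. (1995). Nonlinear solution of linear inverse problems by wavelet–vaguelette decomposition. *Appl. Comput. Harmon. Anal.*, 2, 101–126.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 19, 1257–1272.

Fan, J. and Koo, J.-Y. (2002). Wavelet deconvolution. *IEEE Trans. Inform. Theory*, 48, 734–747.

Goldenshluger, A. and Kim, T. (2021). Density deconvolution with non-standard error distributions: rates of convergence and adaptive estimation. arXiv:2101.02491.

Hall, P. and Meister, A. (2007). A ridge-parameter approach to deconvolution. *Ann. Statist.*, 35, 1535–1558.

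Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery from indirect observations. *Math. Stat. Learn.*, 1, 171–225.

Juditsky, A. and Nemirovski, A. (2020). On polyhedral estimation of signals via indirect observations. *Electron. J. Statist.*, 14, 458–502.

Körner, J. and Marton, K. (1977). Comparison of two noisy channels. In *Topics in Information Theory*, North-Holland, 411–423.

Kunisky, D. (2021). Hypothesis testing with low-degree polynomials in the Morris class of exponential families. In *Proceedings of the 34th Conference on Learning Theory*.

Last, G. and Penrose, M.D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields*, 150, 663–690.

Makur, A. and Polyanskiy, Y. (2018). Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inform. Theory*, 64, 5704–5725.

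Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.*, 24, 2399–2430.

Pensky, M. and Vidakovic, B. (1999). Adaptive wavelet estimator for nonparametric density deconvolution. *Ann. Statist.*, 27, 2033–2053.

Schoenberg, I.J. (1938). Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 44, 522–536.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.*, 8, 171–176.

Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 389–434.

van der Vaart, A.W. (1991). On differentiable functionals. *Ann. Statist.*, 19, 178–204.

Wager, S. (2015). The efficiency of density deconvolution. arXiv:1507.00832.
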